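# Is the Backward Sweep Needed? Exact Causal Score Attribution by Orthogonality and One-Player Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

When a monitored system raises an alarm, an operator needs to know which changed equations and disturbances account for the new score. Takada and Shingaki (2026) answer with a Shapley game between two structural causal models (SCMs). Their main theorem computes the attribution exactly, for $d$ linearly related variables and a quadratic score, in $O(d^4)$ time and $O(d^2)$ memory. Its proof differentiates a matrix moment recursion in reverse. We give a proof that needs no reverse differentiation. Under random switching, the residuals from the averaged equations are orthogonal, and changing one switching probability changes only one residual. A scalar variance recursion and a single row operation then give every Shapley value in $O(d^3+K^2d^2)$ time and $O(d^2)$ memory, for any $K\le 2d$ node-local players. We also shorten the proof of their attribution-error theorem, replacing sub-Gaussian tails by bounded fourth moments.

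## 1 Introduction

An alarm score can move because an equation of the system changed or because a disturbance entering it changed. Either change reaches the score through downstream equations, which may have changed too. A Shapley value divides these interacting effects among their sources, but its definition sums over exponentially many combinations of old and new components.

Takada and Shingaki (2026), henceforth TS, remove this obstacle for ordered linear SCMs and quadratic scores. Their main result, Theorem 3.1 with Corollary 3.2, involves three tasks. First, the Shapley vector is written as an integral of the gradient of a multilinear extension. Second, the extension is evaluated by propagating a moment matrix. Third, all its partial derivatives are obtained for the price of one evaluation.

The technical work lies in the third task. The integral is classical (Owen 1972), and the moment recursion follows from independence. Treating the players one at a time, however, appears to cost $O(d^5)$, as TS point out. They therefore derive a backward sweep with two sensitivity arrays, an update rule for each, and separate derivative formulas for functions and laws. We know of no other proof of their bound.

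We show that treating the players one at a time is fast enough after a change of basis. Subtract from each variable its averaged structural prediction. The resulting residuals are orthogonal, and each player enters the definition of only one of them. Changing that player's probability is therefore a single substitution, after which the expected score can be read off again.

This gives the following results.

- **Exact computation without reverse differentiation.** We prove the main theorem of TS under its original hypotheses. One update formula serves function, law, and paired players.
- **A smaller cost for few players.** The time bound improves from $O(Kd^3)$ to $O(d^3+K^2d^2)$. Both are $O(d^4)$ at $K=2d$.
- **Attribution error without concentration inequalities.** We reprove their Theorem 4.5 by subtracting two coalition values and applying Markov's inequality. The hypotheses are weaker and the rate is at least as good.

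## 2 Causal Score Attribution

**Endpoints and score.** The framework and notation are those of TS. In the reference regime $r=0$ and the incident regime $r=1$,

$$
x_j=b_j^{(r)\top}x_{<j}+e_j^{(r)},\qquad j\in[d].
$$

The disturbances are independent, with means $\mu_j^{(r)}$ and finite variances $\omega_j^{(r)}$, possibly zero. The vectors $b_j^{(r)}$, padded with zeros, are the columns of a strictly upper triangular matrix $B^{(r)}$. The score is $\tau(x)=x^\top Wx+z^\top x$, with $W$ symmetric.

**Players and hybrids.** The label $\mathtt F_j$ replaces $b_j^{(0)}$ by $b_j^{(1)}$, and $\mathtt Q_j$ replaces the law of $e_j^{(0)}$ by that of $e_j^{(1)}$. A *node-local player set* $\mathcal U$ consists of $K$ disjoint nonempty sets of labels, each contained in some $\{\mathtt F_j,\mathtt Q_j\}$. Write $\mathcal U_j$ for the players at node $j$. We always have $K\le2d$, with equality in the *resolved game*, where every label is its own player.

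A coalition $U\subseteq\mathcal U$ makes the replacements of its members and leaves everything else in regime $0$. This defines a hybrid SCM with parameters $(B^U,\mu^U,\omega^U)$ and expected score $T(U)$.

**Shapley estimand.** The attribution to player $u$ is

$$
\Phi_u=\sum_{U\subseteq\mathcal U\setminus\{u\}}\frac{|U|!\,(K-|U|-1)!}{K!}\{T(U\cup\{u\})-T(U)\}. \tag{1}
$$

The weight of $U$ is the probability that $U$ is the set of predecessors of $u$ in a uniformly random order (Shapley 1953).

**Relation to exact Shapley computation and linear filtering.** Attribution by replacing node mechanisms goes back to Budhathoki et al. (2021). Witter et al. (2026) compute a different causal game, whose players intervene on variables of one SCM. Exact methods also exist for tensor trains (Marzouk et al. 2025) and multilinear tensor-network surrogates (Heidari and Rabusseau 2026). Mohammadi et al. (2026) apply Gauss–Legendre quadrature to Owen's integral for product games. We keep the integral and the quadrature as TS use them.

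Our two other ingredients also have precedents. Orthogonal prediction residuals are the innovations of linear filtering (Kailath 1968), and absorbing random coefficients into uncorrelated noise is a standard device there (De Koning 1984). Our row operation is a triangular case of the update of Sherman and Morrison (1950), akin to the maintenance of path counts in acyclic graphs (King and Sagert 2002). Our contribution is to combine these ideas so that they replace the backward sweep. Both are proved below in the form we need.

## 3 Exact Attribution by Orthogonality

**Random switching.** For $p\in[0,1]^K$, activate the players by independent indicators $Z_u\sim\mathrm{Bernoulli}(p_u)$. Draw all $e_j^{(r)}$ independently of one another and of these indicators. Let $b_j,e_j,\mu_j,\omega_j$ be the selected components, and generate $x_j=b_j^\top x_{<j}+e_j$. Then

$$
\widetilde T(p)=\mathbb E\,\tau(x)
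$$

is the multilinear extension of $T$. Define

$$
\bar b_j=\mathbb Eb_j,\quad \bar\mu_j=\mathbb E\mu_j,\quad \bar\omega_j=\mathbb E\omega_j,\quad
\Gamma_j=\mathbb E[b_jb_j^\top],\quad c_j=\mathbb E[b_j\mu_j],\quad q_j=\mathbb E[\mu_j^2+\omega_j].
$$

Each of these averages has at most four terms.

**Theorem 3.1 (Moment recursion and exact attribution; TS, Theorem 3.1).** *For any node-local player set, the moments $\bar x=\mathbb Ex$ and $S=\mathbb E[xx^\top]$ satisfy*

$$
\begin{aligned}
\bar x_j&=\bar b_j^\top\bar x_{<j}+\bar\mu_j,\\
S_{<j,j}&=S_{<j,<j}\bar b_j+\bar x_{<j}\bar\mu_j,\\
S_{jj}&=\operatorname{tr}(\Gamma_jS_{<j,<j})+2c_j^\top\bar x_{<j}+q_j.
\end{aligned}\tag{2}
$$

*Moreover, $\widetilde T(p)=\operatorname{tr}(WS)+z^\top\bar x$, and every player has*

$$
\Phi_u=\int_0^1\partial_u\widetilde T(t\mathbf 1)\,dt. \tag{3}
$$

**Corollary 3.2 (All players by one-player updates).** *For any node-local player set, $\nabla\widetilde T(p)$ can be computed in $O(d^3)$ time. With $\lceil K/2\rceil$ Gauss–Legendre points, the whole vector $\Phi$ can be computed exactly in $O(d^3+K^2d^2)$ time. Both computations use $O(d^2)$ memory. In particular, the resolved game takes $d$ points and $O(d^4)$ time.*

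As in TS, time counts arithmetic operations, and exactness is up to roundoff, including that of the quadrature nodes and weights. The proofs are in Supplement Secs. C.1–C.2. TS phrase their Corollary 3.2 in terms of their particular sweep. Sec. A.2 verifies that wording too, although none of our bounds uses it.

**A two-node example.** Take centered disturbances and $\tau(x)=x_2^2$. With probability $q$, switch the variance of $x_1$ from $1$ to $2$. With probability $p$, switch $b$ from $0$ to $1$ in $x_2=bx_1+e_2$, where $\operatorname{Var}e_2=1$. The residuals $\xi_1=x_1$ and $\xi_2=x_2-px_1$ are orthogonal, with variances $v_1=1+q$ and $v_2=1+p(1-p)v_1$. Hence

$$
\widetilde T=p^2v_1+v_2=1+p(1+q),
$$

and (3) gives $\Phi_{\mathtt F_2}=3/2$ and $\Phi_{\mathtt Q_1}=1/2$. The general proof works the same way: a random switch acts like its average plus uncorrelated noise.

## 4 Plug-in Estimation from Fourth Moments

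**Held-out endpoints.** Fix a subspace $\mathcal B$ of strictly upper triangular matrices that contains $B^{(r)}$ and its estimate $\widehat B^{(r)}$ for both regimes. Take $m_r$ independent observations from regime $r$, independent of $\widehat B^{(r)}$. Let $\widehat\mu^{(r)}$ and $\widehat\omega^{(r)}$ be the coordinatewise empirical mean and variance, with divisor $m_r$, of $(I-\widehat B^{(r)\top})x$. Substituting the fitted parameters into the game gives $\widehat T$ and $\widehat\Phi$.

Let $\eta_B^{(r)},\eta_\mu^{(r)},\eta_\omega^{(r)}$ be the three parameter errors in Frobenius, $\ell_\infty$, and $\ell_\infty$ norm. Let $L_{u,B}^{(r)},L_{u,\mu}^{(r)},L_{u,\omega}^{(r)}$ be the suprema of the dual norms of the corresponding gradients of $\Phi_u$, along the segment from the true to the fitted parameters. The gradient in $B^{(r)}$ is projected onto $\mathcal B$.

**Rate notation.** Suppose $\eta_B^{(r)}=O_{\mathrm P}(\rho_r)$ for deterministic $\rho_r$. Following TS, put $W_*=\|W\|_{\rm op}$, $z_*=\|z\|_2$, $M_r=\|\mathbb Ex^{(r)}\|_2$, and

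$$
\begin{aligned}
a_*&=\max_U\|(I-B^U)^{-1}\|_{\rm op},& \nu_r&=\sqrt{\log(2d)/m_r},\\
q_{\mu,r}&=\nu_r+(M_r+\nu_r)\rho_r,& q_{\omega,r}&=\nu_r+\rho_r^2,\\
m_*&=1+\sum_r\{\|\mu^{(r)}\|_2+\sqrt d\,q_{\mu,r}\},& \omega_*&=1+\max_r\{\|\omega^{(r)}\|_\infty+q_{\omega,r}\}.
\end{aligned}
$$

Their rate is $R_d=\sum_r\{H_B\rho_r+H_\mu q_{\mu,r}+H_\omega q_{\omega,r}\}$, where

$$
\begin{aligned}
H_B&=16a_*^3(\sqrt d\,\omega_*+m_*^2)W_*+4a_*^2m_*z_*,\\
H_\mu&=\sqrt d\,(8a_*^2W_*m_*+2a_*z_*),\qquad H_\omega=4da_*^2W_*.
\end{aligned}
$$

**Assumption 4.1 (Fourth moments).** For some $\kappa=O(1)$ and all $j,r$, we have $\mathbb E(e_j^{(r)}-\mu_j^{(r)})^4\le\kappa^4$. Also $\|(I-B^{(r)})^{-1}\|_{\rm op}=O(1)$.

This is weaker than the assumption of TS, since a bounded sub-Gaussian scale bounds the fourth moment.

**Theorem 4.2 (Attribution error; contains TS, Theorem 4.5).** *Any fitted parameters with slopes in $\mathcal B$ satisfy*

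$$
|\widehat\Phi_u-\Phi_u|\le\sum_r\{L_{u,B}^{(r)}\eta_B^{(r)}+L_{u,\mu}^{(r)}\eta_\mu^{(r)}+L_{u,\omega}^{(r)}\eta_\omega^{(r)}\}. \tag{4}
$$

*If Assumption 4.1 holds and $a_*(\rho_0+\rho_1)=o(1)$, the held-out estimator satisfies $\|\widehat\Phi-\Phi\|_\infty=O_{\mathrm P}(R_d')$, where*

$$
R_d'=\sum_r\left\{H_B\rho_r+H_\mu\Big(\frac1{\sqrt{m_r}}+\frac{M_r\rho_r}{\sqrt d}\Big)+H_\omega\Big(\frac1{\sqrt{m_r}}+\frac{\rho_r^2}{d}\Big)\right\}\le2R_d. \tag{5}
$$

*The same order holds for an average over a fixed number of folds that each meet these conditions.*

The proof is in Supplement Sec. C.3. The recovery guarantees of TS follow at once. The top-$k$ set by magnitude is correct when the uniform error is below half the gap at rank $k$, and the sign of $\Phi_u$ is correct when that error is below $|\Phi_u|$.

## 5 Conclusion and Limitations

Exact function/law attribution follows from orthogonal residuals and one substitution per update. The moment identities and Owen's formula were already elementary. The savings are in the all-player computation and in the error analysis.

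We retain linearity, a common causal order, independent disturbances, and a quadratic score. We report no experiments and make no claim about floating-point stability. We do not revisit the Delta-Lasso bound of TS, which supplies one possible value of $\rho_1$ and is not used in our proofs.

---

# Supplementary Material

**Appendix organization.** Appendix A compares our argument with that of TS. Appendix B lists the algorithm. Appendix C contains the proofs and does not depend on the other two appendices.

## A Closest-Work Comparison

### A.1 Steps removed

| Task | TS | This paper |
|---|---|---|
| Evaluate $\widetilde T$ | Recursion for a moment matrix | Recursion for $d$ variances, given a coordinate table |
| Obtain all derivatives | Reverse differentiation, with two sensitivity updates and two derivative formulas | The row operation (C-3) |
| Handle paired players | Modified sweep | No change |
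| Bound the attribution error | Explicit gradients, stability along a path, and gradient envelopes | One difference of coalition values |
| Estimate residual moments | Sub-Gaussian and Bernstein inequalities, with union bounds | Two expectations and Markov's inequality |

### A.2 The sweep formulation

For completeness, we check that (2) followed by one backward pass also yields the gradient, as TS state. Set $\tau_d=\tau$. Write the quadratic polynomial $\tau_j(x_{\le j})$ as $g+\lambda x_j+\gamma x_j^2$, where $g$ is quadratic and $\lambda$ is affine in $x_{<j}$. By (C-2) below,

$$
\tau_{j-1}:=\mathbb E[\tau_j\mid x_{<j}]
=g+\lambda(\bar b_j^\top x_{<j}+\bar\mu_j)+\gamma(x_{<j}^\top\Gamma_jx_{<j}+2c_j^\top x_{<j}+q_j),
$$

and $\widetilde T=\mathbb E\tau_{j-1}$. For $u\in\mathcal U_j$, neither $\tau_j$ nor the law of $x_{<j}$ depends on $p_u$. Thus $\partial_u\widetilde T$ is the expected difference between this polynomial at $p_u=1$ and at $p_u=0$, which the moments from (2) evaluate. Each node costs $O(d^2)$, and only the current polynomial is kept. Its linear and quadratic coefficients are the sensitivity arrays of TS.

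## B Algorithm

The table and the operations *Read* and *Move* are defined in Sec. C.2.

**Algorithm 1: Exact attribution by one-player updates.**

1. Build the table at $p=0$, and set $\Phi=0$.
2. For each node $t$ and weight $w$ of the $\lceil K/2\rceil$-point Gauss–Legendre rule on $[0,1]$:
   - Move every $p_u$ to $t$.
   - For each $u$, move $p_u$ to $1$ and read $T_1$, then move it to $0$ and read $T_0$. Add $w(T_1-T_0)$ to $\Phi_u$, and move $p_u$ back to $t$.
3. Return $\Phi$.

## C Proofs

We use one standard fact about quadrature. The $n$-point Gauss–Legendre rule on $[0,1]$ has its nodes in $(0,1)$ and integrates every polynomial of degree at most $2n-1$ exactly. Golub and Welsch (1969) give its construction.

### C.1 Orthogonal residuals and proof of Theorem 3.1

For $u\in\mathcal U_j$, let

$$
D_u=\mathbf 1\{\mathtt F_j\in u\}(b_j^{(1)}-b_j^{(0)})^\top x_{<j}+\mathbf 1\{\mathtt Q_j\in u\}(\mu_j^{(1)}-\mu_j^{(0)})
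$$

be the change that $u$ makes to the prediction of $x_j$. Define the residuals

$$
\xi_0=1,\qquad \xi_j=x_j-b_j^{(0)\top}x_{<j}-\mu_j^{(0)}-\sum_{u\in\mathcal U_j}p_uD_u.
$$

This system is unit triangular, so $\xi_0,\ldots,\xi_j$ form a basis of the affine functions of $x_{\le j}$. Write $f=\sum_{i=0}^d[f]_i\xi_i$ for the expansion of an affine function $f$. In particular, $[D_u]_i=0$ when $u\in\mathcal U_j$ and $i\ge j$.

**Lemma C.1 (Orthogonal residuals).** *Under random switching, affine functions $f,g$ satisfy*

$$
\mathbb E[fg]=\sum_{i=0}^dv_i[f]_i[g]_i,\quad\text{where}\quad
v_0=1,\quad v_j=\bar\omega_j+\sum_{u\in\mathcal U_j}p_u(1-p_u)\sum_{i<j}v_i[D_u]_i^2. \tag{C-1}
$$

*Proof.* The structural equation at node $j$ gives

$$
\xi_j=(e_j-\mu_j)+\sum_{u\in\mathcal U_j}(Z_u-p_u)D_u.
$$

The variables $e_j-\mu_j$ and $Z_u-p_u$, for $u\in\mathcal U_j$, are centered and pairwise uncorrelated, because the switches are independent and $\mathbb E[e_j-\mu_j\mid Z]=0$. By node-locality they are jointly independent of $x_{<j}$. Therefore

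$$
\mathbb E[\xi_j\mid x_{<j}]=0,\qquad
\mathbb E\xi_j^2=\bar\omega_j+\sum_{u\in\mathcal U_j}p_u(1-p_u)\,\mathbb ED_u^2.
$$

The first identity makes $\xi_0,\ldots,\xi_d$ orthogonal. This gives the formula for $\mathbb E[fg]$ with $v_i=\mathbb E\xi_i^2$. Applying it to $\mathbb ED_u^2$ gives the recursion. ∎

*Proof of Theorem 3.1.* Since $(b_j,e_j)$ is independent of $x_{<j}$,

$$
\mathbb E[x_j\mid x_{<j}]=\bar b_j^\top x_{<j}+\bar\mu_j,\qquad
\mathbb E[x_j^2\mid x_{<j}]=x_{<j}^\top\Gamma_jx_{<j}+2c_j^\top x_{<j}+q_j. \tag{C-2}
$$

The lines of (2) are the expectations of the first identity, the first identity times $x_{<j}$, and the second identity. The trace formula is the expectation of $\tau(x)$.

For (3) we recall the standard probabilistic reading of Owen's formula. Order the players by independent uniform arrival times in $[0,1]$. Given that $u$ arrives at time $t$, each other player precedes it independently with probability $t$. The expected marginal contribution of $u$ is then $\widetilde T|_{p_u=1}-\widetilde T|_{p_u=0}$, with all other coordinates equal to $t$. This equals $\partial_u\widetilde T(t\mathbf 1)$, because $\widetilde T$ is affine in $p_u$. Averaging over $t$ proves (3). ∎

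### C.2 One-player updates: proof of Corollary 3.2

*Proof.* Put $h=Wx+z$, so that $\tau=\sum_jx_jh_j$. Store the current $p$ and a table whose rows are the coordinate vectors $[x_j]$, $[h_j]$, and $[D_u]$. It has at most $4d$ rows of length $d+1$ and supports two operations, each in $O(d^2)$ time.

*Read.* Compute $v_1,\ldots,v_d$ in order, and then $\widetilde T(p)=\sum_j\mathbb E[x_jh_j]$, by (C-1). This takes $K+d$ sums of length at most $d+1$.

*Move.* Change $p_u$ to $p_u+s$, where $u\in\mathcal U_j$. The only basis function that changes is $\xi_j$, which becomes $\xi_j'=\xi_j-sD_u$. The coordinates of $D_u$ stay the same, since it involves only $\xi_0,\ldots,\xi_{j-1}$. Substituting $\xi_j=\xi_j'+sD_u$ therefore updates every row by

$$
[f]\ \leftarrow\ [f]+s\,[f]_j\,[D_u]. \tag{C-3}
$$

Build the table at $p=0$. There $x_j=\xi_j+\mu_j^{(0)}\xi_0+b_j^{(0)\top}x_{<j}$ gives the rows $[x_j]$ in order, and the other rows are linear combinations of these and $[1]$. This costs $O(d^3)$.

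From any current point, $K$ moves reach any desired $p$. Each derivative

$$
\partial_u\widetilde T(p)=\widetilde T|_{p_u=1}-\widetilde T|_{p_u=0}
$$

then takes two reads and three moves, the last restoring $p_u$. After initialization, a full gradient thus costs $O(Kd^2)$, which is $O(d^3)$.

By multilinearity, the integrand in (3) has degree at most $K-1$. Gradients at $\lceil K/2\rceil$ Gauss–Legendre nodes therefore give $\Phi$ exactly, in total time $O(d^3+K^2d^2)$. The inputs and the table occupy $O(d^2)$ memory. ∎

### C.3 Plug-in attribution error: proof of Theorem 4.2

*Proof.* Fix a coalition and omit its superscript. With $A=(I-B)^{-1}$ we have $x=A^\top e$, so

$$
T=\langle V,\Omega+\mu\mu^\top\rangle_{\rm F}+\ell^\top\mu,\qquad
V=AWA^\top,\quad \ell=Az,\quad \Omega=\operatorname{Diag}(\omega).
$$

Since $A=\sum_{k<d}B^k$, each $\Phi_u$ is a polynomial in the endpoint parameters. The mean value theorem and Hölder's inequality give (4), as in TS. We prove the rate directly, without (4).

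**Coalition error.** Let $\epsilon_B,\epsilon_\mu,\epsilon_\omega$ be the endpoint errors in Frobenius, $\ell_2$, and $\ell_1$ norm respectively, each summed over the two regimes. Every hybrid column or coordinate comes from an endpoint. These quantities therefore bound the errors of every hybrid, and likewise $\|\mu\|_2\le m_*$ and $\|\omega\|_\infty\le\omega_*$.

Work on the event $a_*\epsilon_B\le1/2$, whose probability tends to one. The identity $\widehat A-A=\widehat A(\widehat B-B)A$ gives $\|\widehat A\|_{\rm op}\le2a_*$ and $\|\widehat A-A\|_{\rm F}\le2a_*^2\epsilon_B$. Hence

$$
\begin{aligned}
\|\widehat V\|_{\rm op}&\le4a_*^2W_*,& \|\widehat V-V\|_{\rm F}&\le6a_*^3W_*\epsilon_B,\\
\|\widehat\ell\|_2&\le2a_*z_*,& \|\widehat\ell-\ell\|_2&\le2a_*^2z_*\epsilon_B.
\end{aligned}
$$

Insert these bounds and $\|\Omega+\mu\mu^\top\|_{\rm F}\le\sqrt d\,\omega_*+m_*^2$ into

$$
\begin{aligned}
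\widehat T-T={}&\langle\widehat V-V,\Omega+\mu\mu^\top\rangle_{\rm F}+(\widehat\ell-\ell)^\top\mu\\
&+(\widehat\mu-\mu)^\top\{\widehat V(\widehat\mu+\mu)+\widehat\ell\}+\sum_j\widehat V_{jj}(\widehat\omega_j-\omega_j).
\end{aligned}
$$

Because the weights in (1) sum to one, we obtain

$$
\tfrac12\|\widehat\Phi-\Phi\|_\infty\le\max_U|\widehat T(U)-T(U)|
\le H_B\epsilon_B+\Big(1+\frac{\epsilon_\mu}{m_*}\Big)\frac{H_\mu\epsilon_\mu}{\sqrt d}+\frac{H_\omega\epsilon_\omega}{d}. \tag{C-4}
$$

**Residual moments.** Now fix a regime, omit $r$, and condition on $\widehat B$. The fitted residual is $e-g$, where $g=(\widehat B-B)^\top x$. The variable $g_j$ depends only on $x_{<j}$, so it is independent of $e_j$. Put $s_j=\operatorname{Var}g_j$ and $s=\sum_js_j$. Since $\omega_j\le\kappa^2$,

$$
s=\|\Omega^{1/2}A(\widehat B-B)\|_{\rm F}^2\le\kappa^2\|A\|_{\rm op}^2\eta_B^2=O_{\mathrm P}(\rho^2).
$$

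The bias–variance identity gives

$$
\mathbb E\|\widehat\mu-\mu\|_2^2\le M^2\eta_B^2+(d\kappa^2+s)/m. \tag{C-5}
$$

For the variance, put $\varepsilon=e_j-\mu_j$ and $\gamma=g_j-\mathbb Eg_j$, and let bars denote held-out averages. We use the same expansion as TS,

$$
\widehat\omega_j-\omega_j=(\overline{\varepsilon^2}-\omega_j)-2\,\overline{\varepsilon\gamma}+\overline{\gamma^2}-(\bar\varepsilon-\bar\gamma)^2,
$$

but bound only expected absolute values. By independence and Cauchy–Schwarz, the four terms contribute at most

$$
\kappa^2/\sqrt m,\qquad 2\sqrt{\omega_js_j/m}\le\omega_j/m+s_j,\qquad s_j,\qquad(\omega_j+s_j)/m.
$$

Summing over $j$ yields

$$
\mathbb E\|\widehat\omega-\omega\|_1\le3d\kappa^2/\sqrt m+3s. \tag{C-6}
$$

**Conclusion.** A unit triangular matrix has operator norm at least one, so $a_*\ge1$ and $\rho_r=o(1)$. Conditional Markov inequalities applied to (C-5) and (C-6) give

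$$
\epsilon_\mu=O_{\mathrm P}\Big(\sum_r\{\sqrt{d/m_r}+M_r\rho_r\}\Big),\qquad
\epsilon_\omega=O_{\mathrm P}\Big(\sum_r\{d/\sqrt{m_r}+\rho_r^2\}\Big).
$$

Since $m_r^{-1/2}\le2\nu_r$, we have both $\epsilon_\mu/m_*=O_{\mathrm P}(1)$ and $R_d'\le2R_d$. Substituting these rates and $\epsilon_B=O_{\mathrm P}(\rho_0+\rho_1)$ into (C-4) proves the rate (5). The triangle inequality extends it to an average over a fixed number of folds. ∎
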